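# On subgaussian data, narrow networks have few explanations that are hard to vary

Claude

*Autonomous unpublished manuscript*

## Abstract

Parascandolo et al. (2021) proposed that solutions which are *hard to vary* generalize to new environments, and defined an inconsistency score to measure this. We prove their hypothesis for networks whose first layer has fixed width and bounded norm, with a Lipschitz head and loss. The reason is geometric. For any subgaussian input distribution in dimension $d$, with arbitrary labels, the first-layer weights split into polynomially many sets, and any two points of a set are joined by a path of nearly constant population loss. A polynomial-time sampler reaches every such basin with inverse-polynomial probability, so all explanations that are hard to vary can be listed from one environment. For bounded losses and a finite family of heads, $O(\log d)$ further independent environments then suffice to select an explanation, or to turn a low inconsistency score into a guarantee. These environments need not be subgaussian. All bounds are at fixed accuracy. The exponent of the polynomial must grow with the accuracy, and ours is very large.

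## 1 Introduction

Picture a minimum of the loss on one dataset, and walk away from it while keeping the loss almost unchanged. From some minima the walk can go far, and ends at a model that uses entirely different features. From others it is confined to a small neighbourhood. Following Deutsch (2011), call the second kind *hard to vary*.

Parascandolo et al. (2021) built an inconsistency score on such walks. It records how much the losses of different environments can disagree along the way. They hypothesized that this separates invariant mechanisms from patchworks of shortcuts, and supported the idea with a quadratic model and experiments. They left open whether a low score implies anything about an unseen environment.

There is an obvious obstacle. A ball in $\mathbb R^d$ has room for exponentially many isolated minima. If a dataset had that many, some could pass the tests of order $d$ environments by luck. Each would also occupy an exponentially small part of the ball. *How many explanations can be hard to vary, and can we find them all?*

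We show that for subgaussian inputs and a narrow first layer there are only polynomially many at any fixed accuracy, and that they can be found in polynomial time (Theorem 1 and Corollary 2). We assume no model for the labels, no independence between coordinates and no preferred basis.

Being hard to vary therefore acts as an Occam's razor: given one environment, such an explanation is specified by $O(\log d)$ bits. Theorem 3 draws the consequences. It validates the inconsistency score, gives an efficient learner, and bounds the number of refutations along an arbitrary sequence of environments.

> **An example.** A machine is faulty when one gauge reads either too high or too low. In each factory, faults also leave a loud signature on $d-1$ other sensors, and the signature differs between factories. We only observe unknown mixtures of the sensors. Training on pooled data learns a blend of the signatures until the number of factories is of order $d$. But the gauge rule is already hard to vary in the first factory. It therefore appears on a short list, and $O(\log d)$ other factories suffice to choose well from that list. Section 3.1 makes this precise.

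## 2 Counting explanations that are hard to vary

An *environment* $e$ is a distribution of pairs $(x,y)\in\mathbb R^d\times[0,1]^p$, with $d\ge2$. We call it, or its input $x$, *$K$-subgaussian* if
$$\mathbb E\cosh(u\cdot x)\le e^{K^2|u|^2/2}\qquad\text{for all }u .$$
This allows nonzero means, mixtures and discrete distributions. We write $|\cdot|$ for the Euclidean or Frobenius norm.

A network $\theta=(W,F)$ computes $F(Wx)$, with first layer $W\in\mathbb R^{k\times d}$. The *head* $F$ may have any depth and width. We require only that $(z,y)\mapsto\ell(F(z),y)$ be $\Lambda$-Lipschitz. Put
$$\mathcal L_e(\theta)=\mathbb E_e\,\ell(F(Wx),y),\qquad \mathcal W=\{W:|W|\le R\}.$$

Throughout Section 2, the numbers $k,p,K,R,\Lambda$ and the accuracy $\epsilon$ are fixed. Constants $C$, and the degrees of polynomial running times, depend on them but not on $d$ or on the environment. We count real arithmetic, Gaussian sampling, spectral computations and evaluations of the loss as exact.

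### 2.1 Formal definition of a variation

Let $N^\epsilon_{e,\theta}$ be the path component of $\theta$ in $\{\theta':|\mathcal L_e(\theta')-\mathcal L_e(\theta)|\le\epsilon\}$. The score of Parascandolo et al., here with population losses, is
$$\mathcal I^\epsilon(\theta)=\max_{e,e'}\ \sup_{\theta'\in N^\epsilon_{e,\theta}}|\mathcal L_{e'}(\theta')-\mathcal L_e(\theta')|,$$
where $e,e'$ range over the training environments.

Our paths will preserve more than the loss. With $\mathrm{Wass}$ the 1-Wasserstein distance, define the pseudometric
$$\Delta_e(W,W')=\Lambda\,\mathrm{Wass}\big(\mathrm{law}_e(Wx,y),\mathrm{law}_e(W'x,y)\big)+\big||W|^2-|W'|^2\big| .$$

**Definition.** The *basin* $V^\epsilon_e(W)$ is the path component of $W$ in $\{W'\in\mathbb R^{k\times d}:\Delta_e(W,W')<\epsilon\}$. Its elements are the *variations* of $W$. We say that $W$ is *hard to vary at radius $\rho$* if all its variations lie within distance $\rho$ of it.

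For every head $F$ we have $V^\epsilon_e(W)\times\{F\}\subseteq N^\epsilon_{e,(W,F)}$.

### 2.2 A sampler that reaches every basin

**Theorem 1.** *There is a randomized algorithm with the following property. Let $e$ be any $K$-subgaussian environment and $\beta\in(0,1)$. The algorithm receives $\lceil d^C/\beta\rceil$ independent examples and outputs a matrix in time $\mathrm{poly}(d,1/\beta)$. With probability at least $1-\beta$ over the examples, the law $Q$ of its output satisfies*
$$Q\big(V_e^\epsilon(W)\big)\ge d^{-C}\qquad\text{for every }W\in\mathcal W .$$

The algorithm is not told the head or the loss, and $W$ need not be a minimum.

**Corollary 2.** *Let $e$ be $K$-subgaussian.*

*(a) The ball $\mathcal W$ can be partitioned into at most $d^C$ cells, each contained in the basin of every one of its points.*

*(b) In time $\mathrm{poly}(d,1/\beta)$ one can compute from examples a list of at most $d^C/\beta$ matrices which, with probability at least $1-\beta$, contains a variation of every $W\in\mathcal W$. In particular, it comes within $\rho$ of every $W\in\mathcal W$ that is hard to vary at radius $\rho$.*

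*(c) Fix a head whose loss is $C^3$ in $z$ with third derivatives bounded by $\Lambda$, and a weight decay $\omega\in[0,1]$. Then $\mathcal L_e+\omega|W|^2$ has at most $d^C$ local minima in $\mathcal W$ with Hessian at least $\kappa I$. They can all be listed to distance $\rho$ as in (b). Here $C$ also depends on $\kappa,\rho>0$.*

**From many explanations to a path.** The proof rests on a central limit theorem (Lemma 6). Suppose a random weight vector $v$ has small second moment in every direction, and every bounded quadratic form of $v$ is nearly constant. Then, for a typical input $x$ from *any* subgaussian law, $v\cdot x$ is nearly Gaussian. Gaussian laws are stable under rotation. So if $g$ is Gaussian with the same second moments as $v$, the data barely notice the arc $v\cos t+g\sin t$.

**From a path to a sampler.** The algorithm keeps a Gaussian guess for an unknown target. Either the target can be rotated into a sample from the guess, or a bounded quadratic form tells them apart. In the second case a semidefinite program, followed by random rounding, produces such a form with constant probability, without knowing the target. Matrix multiplicative weights needs only $O(\log d)$ of these corrections. The probability of getting them all right is therefore $d^{-C}$. The proofs are in Appendices A.1–A.4.

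### 2.3 Testing the list across environments

Fix one $K$-subgaussian environment $e_0$. All other environments are arbitrary. Let $\mathcal F$ be a finite set of heads with losses in $[0,1]$, and put
$$\Theta=\mathcal W\times\mathcal F,\qquad V(W,F)=V^\epsilon_{e_0}(W)\times\{F\},\qquad \Gamma=C\log d+\log(|\mathcal F|/\beta).$$
In (a) and (b) below, $e_1,\dots,e_m$ are drawn independently from any distribution $\mathcal P$ over environments. The risk is $\mathcal R(\theta)=\mathbb E_{e\sim\mathcal P}\mathcal L_e(\theta)$. We only need the following part of the score on $e_0,\dots,e_m$:
$$\mathcal J(\theta)=\max_{1\le i\le m}\ \sup_{\theta'\in V(\theta)}|\mathcal L_{e_i}(\theta')-\mathcal L_{e_0}(\theta')|\ \le\ \mathcal I^\epsilon(\theta).$$

**Theorem 3.** *Each of the following holds with probability at least $1-\beta$.*

*(a) Consistency certifies generalization. For all $\theta\in\Theta$ simultaneously,*
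$$\Pr_{e\sim\mathcal P}\Big[|\mathcal L_e(\theta)-\mathcal L_{e_0}(\theta)|>\mathcal J(\theta)\Big]\le\frac{\Gamma}{m}.$$
*The same therefore holds with $\mathcal I^\epsilon$ in place of $\mathcal J$.*

*(b) Explanations that are hard to vary can be learned. Given $\mathrm{poly}(d,1/\beta)$ examples from $e_0$ and one from each $e_i$, a learner running in time $\mathrm{poly}(d,m,|\mathcal F|,1/\beta)$ returns $\hat\theta$ with*
$$\mathcal R(\hat\theta)\le\inf_{\theta\in\Theta}\ \sup_{\theta'\in V(\theta)}\mathcal R(\theta')+2\sqrt{\Gamma/m}.$$

*(c) Few refutations suffice. Let $e_1,e_2,\dots$ be any fixed sequence. Suppose all variations of some $\theta\in\Theta$ have loss at most $\ell_0$ in all of them. A learner proposes a network before each environment and can afterwards test which networks have loss above $\ell_0$ there. Given the list of Corollary 2(b), it can ensure that at most $\Gamma$ proposals fail, in expectation over one random shuffle.*

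Part (a) applies however $\theta$ was trained. To see when it is informative, suppose $W$ is hard to vary at radius $\rho$ in $e_0$. If the training environments give $\theta$ the same loss and satisfy $\mathbb E xx^\top\preceq B^2I$, then $\mathcal J(\theta)\le2\Lambda B\rho$. Part (b) averages over environments before taking the supremum, and remains useful when shortcuts are much stronger. The proof is in Appendix A.5.

*Remark (whitening).* Suppose instead that $\mathbb E\cosh(u\cdot x)\le\exp(K^2\,\mathbb E(u\cdot x)^2/2)$ in $e_0$. Polynomially many additional examples estimate $\mathbb Exx^\top$ within a factor of two in the semidefinite order. After whitening with this estimate, the results cover all $W$ with $\mathbb E_{e_0}|Wx|^2=O(1)$.

## 3 Examples

### 3.1 A synthetic dataset with strong shortcuts

The following is a noisy, rotated relative of the synthetic task of Parascandolo et al. Let $y$ be uniform on $\{0,1\}$, let $\varsigma$ be an independent random sign, and let $(g_0,g)$ be standard Gaussian noise. Each environment has its own shortcut $s_e\sim\mathcal N(0,I_{d-1})$. For an unknown orthogonal matrix $U$, set
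$$x=U\big(\varsigma y+\epsilon g_0,\ \ ys_e+g\big).$$
The model is $z=w\cdot x$, with loss $\min\{1,||z|-y|\}$. The mechanism $w^*=U(1,0)$ has loss at most $\epsilon$ everywhere. The zero vector has loss $1/2$.

**Proposition 4.** *Let $\epsilon$ be a small constant.*

*(i) After whitening, the learner of Theorem 3(b) attains risk $O(\epsilon)$ with probability $0.9$, in polynomial time, from $m=O_\epsilon(\log d)$ environments.*

*(ii) Add to the pooled population loss any nonnegative penalty that vanishes when $(w\cdot x,y)$ has the same law in all training environments. If $1\le m\le d/4$, then with probability $1-e^{-\Omega(d)}$ every minimizer has risk at least $\frac12-O(\epsilon^{-1}\sqrt{m/d})$.*

### 3.2 What cannot be dropped

**Proposition 5.**

*(i) The exponent in Corollary 2(a) is at least $\lfloor(2\pi\epsilon)^{-2}\rfloor$, already for $k=K=R=\Lambda=1$.*

*(ii) If subgaussianity is weakened to $\mathbb Exx^\top\preceq O(1)I$, a single neuron can have $2^{d/2}$ global minima in the unit ball, separated pairwise by barriers of constant height.*

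*(iii) The supremum over variations in Theorem 3(b) cannot be removed. Competing with $\inf_\theta\mathcal R(\theta)$ requires $\Omega(d)$ environments for every learner, even if each environment is $O(1)$-subgaussian after its own whitening.*

Both propositions are proved in Appendix B.

## 4 Related Work

*Invariance across environments.* The question and the score are from Parascandolo et al. (2021). Invariant Risk Minimization (Arjovsky et al., 2019) can need a number of environments linear in the dimension (Rosenfeld et al., 2021). Chen et al. (2022) and Wang et al. (2022) obtain logarithmic or constant numbers in linear Gaussian models whose spurious covariances vary. Dwork, Hu and Shao (2025) characterize the number of environments for general classes by a shattering dimension. Theorem 3 restricts only one environment and needs no generative model. It pays for this by competing with the worst variation of an explanation.

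*Loss landscapes.* A single neuron can have exponentially many local minima (Auer et al., 1996). Connectivity theorems rely on large width (Freeman and Bruna, 2017; Nguyen, 2019) or on redundancy such as dropout stability (Kuditipudi et al., 2019). Corollary 2 applies to a single neuron, with high input dimension supplying the room to move.

*Learning low-dimensional models.* Chandrasekaran et al. (2024) give improper learners, in a smoothed sense, under subgaussian inputs. Tikhonov and Vasilyan (2026) give proper learners for functions of halfspaces under Gaussian inputs. Such a learner needs one good predictor, and may return a shortcut. Finding the mechanism requires reaching every basin.

*Techniques.* Gaussian behaviour of typical projections goes back to Sudakov (1978) and Diaconis and Freedman (1984). We use the certifiability theorem of Diakonikolas, Hopkins, Pensia and Tiegel (2024). The logarithmic cost of learning quadratic forms underlies matrix multiplicative weights (Arora and Kale, 2007), the nets of Brandão and Harrow (2015), and online learning of quantum states (Aaronson et al., 2018). We also borrow the control of dependence by mutual information (Russo and Zou, 2016), Gaussian perturbation of the arguments of a multilinear form (Latała, 2006), clipped random matrix sums (Naor, Regev and Vidick, 2013), and rounding with inverse-polynomial success probability (Ma, Shi and Steurer, 2016).

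## 5 Conclusions

For a narrow first layer on subgaussian data, explanations that are hard to vary generalize because there are few of them, and they can be listed before a second environment is seen. The result establishes polynomial dependence on $d$ and does not give a practical method. Our exponent is not explicit and is presumably far above the lower bound of Proposition 5(i). We do not know whether the AND-mask, or any other gradient method, has a comparable guarantee.

## A Appendix to Section 2

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the operator and trace norms, and $\mathrm I(\cdot\,;\cdot)$ for mutual information. Hermite polynomials with variance $q$ are defined by
$$e^{sz-s^2q/2}=\sum_j \mathrm{He}_j(z;q)\,s^j/j!.$$

### A.1 A central limit theorem for all subgaussian inputs

Fix $D\ge1$ and a power of two $r\ge8D$. In this subsection $C$ depends only on $D$ and $r$.

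A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ in $v\in\mathbb R^N$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0,\qquad \tilde{\mathbb E}[f^2(1-|v|^2)]\ge0$$
whenever the degrees allow. Evaluation at a point of the unit ball is an example.

Cauchy–Schwarz holds for the seminorm $\|f\|=(\tilde{\mathbb E}f^2)^{1/2}$. If $s$ is a sum of squares and $0\preceq A\preceq I$, then $\tilde{\mathbb E}[s\,v^\top Av]\le\tilde{\mathbb E}s$. Hence every monomial has pseudo-expectation in $[-1,1]$, and pseudo-expectations form a compact convex set.

Put $\nu(x)=(\tilde{\mathbb E}(v\cdot x)^r)^{1/r}$. Padding with factors $1$ and iterating Cauchy–Schwarz gives
$$\Big|\tilde{\mathbb E}\prod_{i\le n}v\cdot x_i\Big|\le\prod_{i\le n}\nu(x_i)\qquad(n\le r).\tag{1}$$

We use Theorem 1.6 of Diakonikolas et al. (2024): *for a centered $K$-subgaussian vector $x$ and even $r$, the polynomial $(cK\sqrt r)^r|v|^r-\mathbb E(v\cdot x)^r$ is a sum of squares, where $c$ is universal.* Multiplying $x$ by a random sign removes the need for centering under our definition. Thus, for any orthogonal projection $P$,
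$$\mathbb E\,\nu(Px)^r\le CK^r\,\tilde{\mathbb E}|Pv|^r\le CK^r.\tag{2}$$
Expectations of products of $\nu$'s are bounded below by (2) and Hölder's inequality without further comment.

**Lemma 6.** *For every $\delta>0$ there is $\eta\in(0,1)$, independent of $N$, with the following property. Suppose $\Sigma=\tilde{\mathbb E}vv^\top$ satisfies*
$$\|\Sigma\|_{\rm op}\le\eta,\qquad \tilde{\mathbb E}\langle A,vv^\top-\Sigma\rangle^2\le\eta\quad\text{for all symmetric }A\text{ with }\|A\|_{\rm op}\le1.\tag{3}$$
*Then for every $1$-subgaussian $x\in\mathbb R^N$ and $1\le j\le D$,*
$$\mathbb E_x\big|\tilde{\mathbb E}\,\mathrm{He}_j(v\cdot x;\,x^\top\Sigma x)\big|\le\delta .$$

*Proof.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Their sum is at most $1$, so $\lambda_n\le1/n$. For an index set $J$, a subscript $J$ on a vector denotes coordinate projection. Put $\lambda_J=\max_{i\in J}\lambda_i$, and call $m_J=\sum_{i\in J}\lambda_i$ the *mass* of $J$. Cauchy–Schwarz gives
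$$|\tilde{\mathbb E}[fv_J]|\le\sqrt{\lambda_J}\,\|f\|.\tag{4}$$
Factoring $|v_J|^r-m_J^{r/2}$ by $|v_J|^2-m_J$ and using (3) gives
$$\tilde{\mathbb E}|v_J|^r\le m_J^{r/2}+C\sqrt\eta.\tag{5}$$

**Step 1: a multilinear form.** Summing over partial matchings $\mathcal M$ of $\{1,\dots,j\}$, define
$$H(x_1,\dots,x_j)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{\{a,b\}\in\mathcal M}x_a^\top\Sigma x_b\ \ \tilde{\mathbb E}\prod_{a\text{ unmatched}}v\cdot x_a .$$
This form is symmetric, and $H(x,\dots,x)=\tilde{\mathbb E}\,\mathrm{He}_j(v\cdot x;x^\top\Sigma x)$. Leaving one or two arguments open gives a vector or a matrix. We claim that
$$|H(x_1,\dots,x_j)|\le C\prod_{i\ge1}\nu(x_i),\qquad |H(\cdot,x_2,\dots,x_j)_J|\le C\sqrt{\lambda_J}\prod_{i\ge2}\nu(x_i),\tag{6}$$
and, for $j\ge2$ and $M=H(\cdot,\cdot,x_3,\dots,x_j)$,
$$\|M\|_1\le C\sqrt\eta\prod_{i\ge3}\nu(x_i),\qquad |M_{JJ}|^2\le C\lambda_J\,\eta^{1/4}\prod_{i\ge3}\nu(x_i)^2.\tag{7}$$

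The first bound in (6) follows from (1). Since $\Sigma x_a=\tilde{\mathbb E}[(v\cdot x_a)v]$, the vector in (6) equals $\tilde{\mathbb E}[fv]$ with $\|f\|\le C\prod_{i\ge2}\nu(x_i)$. Now apply (4).

For (7), sort the matchings by what they do with the two open arguments. Those leaving both unmatched, or matching them together, contribute
$$\tilde{\mathbb E}[\psi\,(vv^\top-\Sigma)],\qquad\text{where }(\tilde{\mathbb E}\psi^4)^{1/4}\le C\prod_{i\ge3}\nu(x_i).$$
Every other matching contributes a matrix $\tilde{\mathbb E}[fv]\,\tilde{\mathbb E}[f'v]^\top$ with $\|f\|\|f'\|\le C\prod_{i\ge3}\nu(x_i)$. By (4), these rank-one terms satisfy both bounds in (7). The main term satisfies the first bound by (3), Cauchy–Schwarz and duality.

For the second bound we may assume $\prod_{i\ge3}\nu(x_i)=1$. Let $B$ be the $JJ$ block of the main term, and let $P$ be its spectral projection onto eigenvalues of modulus above $\lambda_J$. Then
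$$|B(I-P)|^2\le\lambda_J\|B\|_1\le C\lambda_J\sqrt\eta,\qquad \tilde{\mathbb E}\,v^\top Pv\le\lambda_J\operatorname{rank}P\le C\sqrt\eta .$$
Put $\psi_0=\psi-\tilde{\mathbb E}\psi$. For $u$ in the range of $P$ we have $Bu=\tilde{\mathbb E}[\psi_0\,(v\cdot u)\,v_J]$. Apply (4) and sum over an orthonormal basis of that range:
$$|BP|^2\le\lambda_J\,\tilde{\mathbb E}[\psi_0^2\,v^\top Pv]\le C\lambda_J\big(\tilde{\mathbb E}(v^\top Pv)^2\big)^{1/2}\le C\lambda_J\big(\tilde{\mathbb E}\,v^\top Pv\big)^{1/2}.$$
This proves (7).

**Step 2: smoothing and information.** Let $X=\pm x+\sigma g$, with an independent random sign, an independent standard Gaussian $g$, and $\sigma\in(0,1)$. By multilinearity and (6), replacing $x$ by $X$ changes $\mathbb E|H(x,\dots,x)|$ by at most $C\sigma$.

We have $\mathbb Ee^{u\cdot X}\le e^{|u|^2}$ and $\mathbb EXX^\top\preceq2I$. The Gaussian channel bound $\mathrm I(Z;Z+\sigma g)\le\mathbb E|Z|^2/(2\sigma^2)$ and data processing give
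$$\mathrm I(X_{\le n};X_{>n})\le n/(2\sigma^2).\tag{8}$$

Let $z$ be a coordinate projection of $X$. For a fixed $0\preceq A\preceq I$ and a fresh standard Gaussian $g'$,
$$\mathbb Ee^{z^\top Az/8}=\mathbb Ee^{g'\cdot A^{1/2}z/2}\le\mathbb Ee^{g'^\top Ag'/4}\le e^{\operatorname{tr}A/2}.$$
By the Donsker–Varadhan inequality, every *random* $0\preceq A\preceq I$ therefore satisfies
$$\mathbb E\,z^\top Az\le4\,\mathbb E\operatorname{tr}A+8\,\mathrm I(A;z).\tag{9}$$
Take $A$ to be the projection onto a random vector $T$. Cauchy–Schwarz gives
$$\mathbb E|T\cdot z|\le C\,(\mathbb E|T|^2)^{1/2}\,\big(1+\mathrm I(T;z)\big)^{1/2}.\tag{10}$$

**Step 3: boundedly many blocks.** Take $\mu,t\in(0,1)$, $0<\gamma\le\sigma^2$ and $L\ge1$. Below, $o(1)$ tends to zero with $\eta$ when these parameters and $\sigma$ are fixed, uniformly in everything else.

Split the indices into consecutive blocks. Suppose the first $n<N$ have been used.

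- If $n\lambda_{n+1}\le\gamma$, the next block is *light*. It is the shortest interval of mass at least $\mu$, or all remaining indices if there is none.
- Otherwise the next block is *heavy*, and equals $(n,\min\{2n,N\}]$.

There are at most $1+1/\mu$ light blocks, each of mass at most $\mu+\eta$. If a heavy block follows index $n$, then $(n/2,n]$ has mass above $\gamma/2$. These intervals are disjoint for different heavy blocks, so there are at most $2/\gamma$ heavy blocks.

For a block $S=(n,n']$ write $u=X_{\le n}$ and $z=X_S$. Telescoping gives
$$H(X,\dots,X)=\sum_S\sum_{b=1}^j\binom jb H(z^{b},u^{j-b}),\tag{11}$$
where exponents denote repeated arguments.

**Step 4: light blocks.** Put $\lambda=\lambda_S$, so that $\lambda\le\eta$ and $n\lambda\le\gamma$. If $\lambda=0$, all terms vanish by (6). Assume $\lambda>0$.

For $b=1$, apply (10) to $T=H(\cdot,u^{j-1})_S$. By (6) and (8), the term has expected modulus at most
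$$C\sqrt{\lambda(1+n/\sigma^2)}\le C\sqrt\gamma/\sigma+o(1).$$

For $b=2$, let $M=H(\cdot,\cdot,u^{j-2})_{SS}$. Obtain $A$ from $M$ by replacing each eigenvalue $a$ with $\min\{|a|/\lambda,1\}$. Then $A$ is a function of $u$, and $\lambda\operatorname{tr}A\le\|M\|_1$. By (7), (8) and (9),
$$\lambda\,\mathbb E\,z^\top Az\le C(\sqrt\eta+\gamma/\sigma^2).$$
Splitting the spectrum of $M$ at modulus $\lambda$ gives
$$|z^\top Mz|\le\lambda\,z^\top Az+|Mz|\,(z^\top Az)^{1/2}.$$
By (6), $\mathbb E|Mz|^2\le C\lambda$. Hence $\mathbb E|z^\top Mz|\le C\sqrt\gamma/\sigma+o(1)$.

For $b\ge3$, the bounds (2), (5) and (6) give expected modulus at most $C\mu^{3/2}+o(1)$.

**Step 5: heavy blocks.** Each term is $T\cdot z$, where $T=H(\cdot,u_2,\dots,u_j)_S$ and each $u_i\in\{u,z\}$. We show that strong noise barely changes $T$, while removing most of its information about $z$.

Let $n_0=\lfloor tn\rfloor$ and $J=(n_0,n']$. Then $S\subseteq J$ and $\lambda_J\le1/(tn)$. Define $T'$ like $T$, with $u_i+Lg_i$ in place of $u_i$, where the $g_i$ are independent standard Gaussians on the coordinates $J$.

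Change the arguments one at a time. Each difference is $L\,M_{SJ}\,g_i$, for a matrix $M$ as in (7) that is independent of $g_i$. Consequently
$$\mathbb E|T'-T|^2\le \frac{CL^{2j}\eta^{1/4}}{tn}=\frac{o(1)}n .$$
Since $\mathbb E|z|^2\le2n$, we get $\mathbb E|(T'-T)\cdot z|=o(1)$.

The vector $T'$ is a function of $X_{\le n_0}$ and the vectors $(u_i)_J+Lg_i$. The chain rule, (8) and the Gaussian channel bound give
$$\mathrm I(T';z)\le\frac{tn}{2\sigma^2}+\frac{j\,\mathbb E|X_J|^2}{2L^2}\le Cn\Big(\frac t{\sigma^2}+\frac1{L^2}\Big).$$
Also $\mathbb E|T'|^2\le C\lambda_S+o(1)/n$, and $\lambda_S\le\min\{\eta,1/n\}$. Applying (10) to $T'$ now yields
$$\mathbb E|T\cdot z|\le C(\sqrt t/\sigma+1/L)+o(1).$$

**Step 6: conclusion.** Summing (11),
$$\mathbb E|H(x,\dots,x)|\le C\sigma+\frac C\mu\Big(\mu^{3/2}+\frac{\sqrt\gamma}\sigma\Big)+\frac C\gamma\Big(\frac{\sqrt t}\sigma+\frac1L\Big)+o(1).$$
Choose $\sigma$ and $\mu$, then $\gamma$, then $t$ and $L$, and finally $\eta$. ∎

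### A.2 Either a path or a separating quadratic form

Rescaling $x$ and $W$ changes $\Delta_e$ by at most a constant factor, so assume $K=R=1$. Identify matrices with vectors $w\in\mathbb R^N$, where $N=kd$. For a unit vector $\xi\in\mathbb R^k$, put $x_\xi=\xi x^\top\in\mathbb R^N$. This vector is $1$-subgaussian, and $w\cdot x_\xi=\xi\cdot Wx$.

Consider all laws of $(z,y)$ on $\mathbb R^k\times[0,1]^p$ with $z$ $5$-subgaussian. They form a compact set in Wasserstein distance. On this set the moments are continuous and determine the law. Moreover, powers of linear forms span the polynomials in $z$. By compactness there are $D$, $\delta_0>0$ and a finite set $\Xi$ of unit vectors, all independent of $d$, with the following property. If $|w|,|w'|\le5$ and each of the quantities
$$|w|^2,\qquad \mathbb E[y^\alpha(w\cdot x_\xi)^n]\quad(\xi\in\Xi,\ n\le D,\ \deg y^\alpha\le D)\tag{12}$$
differs by at most $\delta_0$ between $w$ and $w'$, then $\Delta_e(w,w')<\epsilon/2$. Constants $C$ may now depend on these choices. In this subsection they do not depend on $\delta$ or $\eta$.

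A *guess* is a pair $(\bar w,\Sigma)$ with
$$|\bar w|\le1,\qquad 0\preceq\Sigma\preceq\eta I,\qquad \operatorname{tr}\Sigma\le1,\qquad \Sigma\bar w=0.$$
Write $q=x_\xi^\top\Sigma x_\xi$. The *tests* of the guess are the polynomials
$$\tau(v)=\pm\big(|v|^2-\operatorname{tr}\Sigma\big),\qquad \tau(v)=\pm\,\mathbb E\big[y^\alpha(\bar w\cdot x_\xi)^a\,q^b\,\mathrm{He}_j(v\cdot x_\xi;q)\big],$$
with $\xi,\alpha$ as in (12), $j\ge1$ and $a+2b+j\le D$. Their number is bounded.

**Lemma 7.** *If $\delta$ is small enough and $\eta\le\delta$, the following holds. Let $|v|\le1$ and $v\perp\bar w$, and suppose $\tau(v)\le5\delta$ for all tests. With probability at least $1/2$ over $g\sim\mathcal N(0,\Sigma)$, the arc*
$$w_t=\bar w+v\cos t+g\sin t,\qquad 0\le t\le\pi/2,$$
*satisfies $\Delta_e(w_0,w_t)<\epsilon/2$ throughout.*

*Proof.* For fixed $x$,
$$\mathbb E_g\,e^{s\,w_t\cdot x_\xi}=e^{s\,\bar w\cdot x_\xi+s^2q/2}\sum_j\mathrm{He}_j(v\cdot x_\xi;q)\frac{(s\cos t)^j}{j!}.$$
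Compare coefficients of $s^n$, multiply by $y^\alpha$ and average over the data. The contribution of $j=0$ does not depend on $t$. The others are bounded combinations of tests. Likewise,
$$\mathbb E_g|w_t|^2=|w_0|^2-(|v|^2-\operatorname{tr}\Sigma)\sin^2t.$$
So the average over $g$ of each quantity (12) varies by at most $C\delta$ along the arc.

Each such quantity is a polynomial of bounded degree in $\cos t$ and $\sin t$. Its coefficients are polynomials in $g$. By Hölder's inequality and subgaussianity, their gradients have norm at most $C(1+|g|)^D$. The Gaussian Poincaré inequality bounds their variances by $C\eta$.

With probability at least $3/4$, all coefficients are therefore within $C\sqrt\eta$ of their means. Also $|g|\le3$ with probability at least $8/9$. On both events, $|w_t|\le5$ and all quantities (12) vary by at most $C(\delta+\sqrt\delta)\le\delta_0$. ∎

Fix such a $\delta<1$. Call the sample *accurate* if it estimates the expectation of every monomial of degree at most $D$ in each of $x$ and $y$ within $\delta/(C_1d^D)$, for a large constant $C_1$. By Chebyshev's inequality and a union bound, $Cd^{3D}/(\delta^2\beta)$ examples are accurate with probability at least $1-\beta$.

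Let $\hat\tau$ be a test computed with the empirical moments. A test involves at most $Cd^D$ data moments. Each is multiplied by a polynomial in $v$ whose pseudo-expectation is at most $C$ in modulus. So an accurate sample gives
$$|\tilde{\mathbb E}\hat\tau-\tilde{\mathbb E}\tau|\le\delta\quad\text{for all guesses, tests and pseudo-expectations.}\tag{13}$$

**Lemma 8.** *There are $\eta\in(0,\delta]$ and $c\in(0,1)$, independent of $d$, with the following property. Given an accurate sample, a guess and a test $\tau$, one can draw in polynomial time a symmetric matrix $A$ with $\|A\|_{\rm op}\le1$ such that*
$$\Pr\big[\langle A,vv^\top-\Sigma\rangle\ge c\big]\ge\tfrac1{16}\qquad\text{for every }|v|\le1\text{ with }\tau(v)>5\delta .$$

*Proof.* By (1), (2) and Hölder's inequality, $|\tilde{\mathbb E}\tau|\le C_0$ for all pseudo-expectations, where $C_0\ge1$ is a constant.

**A pseudo-expectation close to the guess passes the test.** Suppose
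$$\tilde{\mathbb E}\langle A,vv^\top-\Sigma\rangle^2\le\eta\quad\text{for all symmetric }A\text{ with }\|A\|_{\rm op}\le1.\tag{14}$$
Then $\Sigma'=\tilde{\mathbb E}vv^\top$ satisfies $\|\Sigma'-\Sigma\|_1\le\sqrt\eta$. This bounds the norm tests by $\sqrt\eta$. It also shows that (3) holds for $\Sigma'$, with $2\sqrt\eta$ in place of $\eta$.

For the other tests, put $q'=x_\xi^\top\Sigma'x_\xi$. Diagonalizing $\Sigma'-\Sigma$ shows that each fixed $L^s$ norm of $q'-q$ is $O(\sqrt\eta)$. So replacing $q$ by $q'$ inside $\mathrm{He}_j$ changes $\tilde{\mathbb E}\tau$ by at most $C\sqrt\eta$. What remains is $\pm\mathbb E[UZ]$, where
$$U=y^\alpha(\bar w\cdot x_\xi)^aq^b,\qquad Z=\tilde{\mathbb E}\,\mathrm{He}_j(v\cdot x_\xi;q').$$
We have
$$\mathbb E|UZ|\le(\mathbb E|Z|)^{1/2}(\mathbb E\,U^2|Z|)^{1/2}\le C(\mathbb E|Z|)^{1/2}.$$
By Lemma 6 we can fix $\eta$ so small that (14) implies $\tilde{\mathbb E}\tau\le\delta$.

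**One certificate for all targets.** Let $\mathcal B$ be the set of polynomials
$$\Phi(v)=\sum_i\langle B_i,vv^\top-\Sigma\rangle^2,\qquad B_i\text{ symmetric},\quad \sum_iB_i^2\preceq I.$$
Both $\Phi$ and $\sum_iB_i^2$ depend linearly on the positive semidefinite matrix $\sum_i\mathrm{vec}(B_i)\mathrm{vec}(B_i)^\top$. Hence $\mathcal B$ is convex and compact.

For every $\tilde{\mathbb E}$ there is $\Phi\in\mathcal B$ with
$$\tilde{\mathbb E}[\tau-(C_0/\eta)\Phi]\le\delta .$$
Indeed, take $\Phi=0$ if (14) holds, and otherwise use one matrix that violates it. By the minimax theorem, a single $\Phi$ works for all $\tilde{\mathbb E}$. By (13),
$$\min_{\Phi\in\mathcal B}\ \max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}[\hat\tau-(C_0/\eta)\Phi]\le2\delta .$$

This is a bilinear problem over two bounded sets described by semidefinite constraints of polynomial size. Both have explicit relative interior points: a small multiple of the identity, and the moments of the uniform measure on the ball. The ellipsoid method finds a $\delta$-optimal $\Phi$ in polynomial time. Taking $\tilde{\mathbb E}$ to be evaluation at $v$ and using (13) again,
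$$\tau(v)\le4\delta+(C_0/\eta)\Phi(v)\qquad\text{for all }|v|\le1 .$$
So $\tau(v)>5\delta$ implies $\Phi(v)\ge\varphi:=\delta\eta/C_0$.

**Rounding.** Let $S=\sum_i\pm B_i$, with independent random signs. The variable $\langle S,vv^\top-\Sigma\rangle$ is symmetric, with variance $\Phi(v)$ and fourth moment at most $3\Phi(v)^2$. By the Paley–Zygmund inequality, it is at least $\sqrt\varphi/2$ with probability at least $3/32$.

Let $S'$ be $S$ with its eigenvalues clipped to $[-M,M]$, where $M=256/\sqrt\varphi$. Then $-S^2/M\preceq S-S'\preceq S^2/M$ and $\mathbb ES^2\preceq I$. Hence
$$\mathbb E|\langle S-S',vv^\top-\Sigma\rangle|\le2/M.$$
This error exceeds $\sqrt\varphi/4$ with probability at most $1/32$. Take $A=S'/M$ and $c=\varphi/1024$. ∎

### A.3 Proof of Theorem 1

Assume the sample is accurate. Put $T=\lfloor4c^{-2}\log(1+N)\rfloor$.

> **Algorithm 1.** Start with the $N\times N$ matrix $Y=0$. Repeat at most $T+1$ times:
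>
> 1. Let $\Omega=e^Y/(1+\operatorname{tr}e^Y)$. Let $\Pi$ project onto its eigenvalues that are at most $\eta$, and put $\Sigma=\Pi\Omega\Pi$.
> 2. Draw $\bar w$ uniformly from the unit ball of $\ker\Pi$.
> 3. With probability $1/2$, output $\bar w+g$ with $g\sim\mathcal N(0,\Sigma)$, and stop.
> 4. Otherwise choose a uniformly random test of $(\bar w,\Sigma)$, draw $A$ as in Lemma 8, and add $(c/2)\Pi A\Pi$ to $Y$.
>
> If no round produces an output, output $0$.

Fix a target $w$ with $|w|\le1$. The potential
$$\Psi=\log(1+\operatorname{tr}e^Y)-w^\top Yw$$
is nonnegative and starts at $\log(1+N)$. Call a round *favourable* if it outputs a variation of $w$ or lowers $\Psi$ by at least $c^2/4$. We claim that, given any history, a round is favourable with probability at least a constant $p_0>0$.

Put $v=\Pi w$ and $\epsilon'=\min\{1,\epsilon/(2\Lambda+4)\}$. Since $\dim\ker\Pi\le1/\eta$, we have $|\bar w-(w-v)|\le\epsilon'$ with probability at least $(\epsilon'/2)^{1/\eta}$. Condition on such a $\bar w$. Along the segment from $w$ to $\bar w+v$, the distance $\Delta_e$ from $w$ is at most $(\Lambda+2)\epsilon'\le\epsilon/2$. There are two cases.

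*All tests satisfy $\tau(v)\le5\delta$.* With probability at least $1/4$, the algorithm stops and the conclusion of Lemma 7 holds. The segment followed by the arc shows that the output lies in $V^\epsilon_e(w)$.

*Some test has $\tau(v)>5\delta$.* With constant probability the algorithm continues, chooses that test, and draws $A$ such that $A'=\Pi A\Pi$ satisfies
$$\langle A',ww^\top-\Omega\rangle=\langle A,vv^\top-\Sigma\rangle\ge c .$$
Put $s=c/2$. By the Golden–Thompson inequality and $e^{sA'}\preceq I+sA'+s^2I$, the potential changes by at most
$$s\langle A',\Omega-ww^\top\rangle+s^2\le-c^2/4 .$$

This proves the claim. With probability at least $p_0^{T+1}\ge d^{-C}$, every round performed is favourable. The potential cannot fall by $c^2/4$ in all $T+1$ rounds, so the algorithm then outputs a variation of $w$. Neither the algorithm nor the accuracy of the sample depends on $w$. ∎

### A.4 Proof of Corollary 2

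Apply Theorem 1 at accuracy $\epsilon/5$, and write $V'=V_e^{\epsilon/5}$. Any pairwise disjoint family of basins $V'(W)$, with $W\in\mathcal W$, has at most $d^C$ members. Choose a maximal family $V'(W_1),\dots,V'(W_M)$. Assign each $W\in\mathcal W$ to the first $i$ for which $V'(W)$ meets $V'(W_i)$. Then $\Delta_e(W,W_i)<2\epsilon/5$.

Suppose $W$ and $W'$ are both assigned to $i$. The union $V'(W)\cup V'(W_i)\cup V'(W')$ is path connected. All its points are at distance $\Delta_e<\epsilon$ from $W$, so it lies in $V_e^\epsilon(W)$. This proves (a).

It also shows that a list meeting every $V'(W_i)$ contains a variation of every $W$. Use failure probability $\beta/2$ in Theorem 1. Then $\lceil d^C\log(2d^C/\beta)\rceil$ independent draws from $Q$ give such a list with total probability at least $1-\beta$. Enlarging $C$ proves (b).

For (c), subgaussianity bounds the third derivative of the objective, as a trilinear form, by a constant independent of $d$. Decrease $\rho$ so that the Hessian is at least $\kappa I/2$ within distance $\rho$ of each minimum in question. That ball contains no other critical point. On its boundary the objective exceeds the minimum by at least $\kappa\rho^2/4$.

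Take $\epsilon=\kappa\rho^2/4$. The objective changes by at most $\Delta_e$, so the basin of the minimum stays inside the ball. Each cell thus contains at most one such minimum, and (a) and (b) apply. ∎

### A.5 Proof of Theorem 3

(a) The cells of Corollary 2(a) depend only on $e_0$. For a cell $G$ and a head $F$, put
$$Z_e=\sup_{W\in G}|\mathcal L_e(W,F)-\mathcal L_{e_0}(W,F)|.$$
We may assume $t=\Gamma/m<1$. Choose a quantile $z$ with $\Pr[Z_e>z]\le t\le\Pr[Z_e\ge z]$. Then $\max_iZ_{e_i}\ge z$, except with probability $(1-t)^m\le e^{-\Gamma}$. By a union bound, this holds for all cells and heads with probability at least $1-\beta$.

Now let $\theta=(W,F)$ with $W\in G$. Since $G\times\{F\}\subseteq V(\theta)$, we have $\mathcal J(\theta)\ge\max_iZ_{e_i}\ge z$. Also $|\mathcal L_e(\theta)-\mathcal L_{e_0}(\theta)|\le Z_e$. The claim follows.

(b) Compute the list of Corollary 2(b) with failure probability $\beta/2$, and pair its entries with all heads. Return the pair with the least average loss on the $m$ examples. These examples are independent of the list, and the loss on each has mean $\mathcal R$.

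By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ all these averages are within $\sqrt{\Gamma/m}$ of their means. The candidates meet $V(\theta)$ for every $\theta\in\Theta$, which gives the bound.

(c) Shuffle the pairs of a list entry and a head. Always propose the first candidate that has not yet failed. On the event of Corollary 2(b), some candidate never fails.

For the analysis, rank the candidates by decreasing time of first failure. The candidate of rank $j$ can be proposed and fail only if it precedes the $j-1$ higher-ranked candidates in the shuffle. This has probability $1/j$. The expected number of failed proposals is therefore at most $1+\log(d^C|\mathcal F|/\beta)$, which is at most $\Gamma$ after enlarging $C$. ∎

## B Appendix to Section 3

### B.1 Proof of Proposition 4

Write $w=U(a,u)$, $b=u\cdot s_{e_0}$ and $\sigma^2=\epsilon^2a^2+|u|^2$. In $e_0$,
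$$w\cdot x=y(a\varsigma+b)+\sigma Z,$$
where $Z$ is an independent standard Gaussian. Therefore
$$\mathbb E\cosh(w\cdot x)\le e^{(a^2+b^2+\sigma^2)/2}\le e^{\mathbb E(w\cdot x)^2}.$$
Also $\mathbb E(w^*\cdot x)^2\le1$. So the remark on whitening applies with absolute constants.

(i) A variation of $w^*$ has loss below $2\epsilon$ in $e_0$. The class $y=0$ forces $\sigma=O(\epsilon)$. The class $y=1$ then forces both $|a+b|$ and $|a-b|$ to be $1+O(\epsilon)$. Hence $(a,b)$ is within $O(\epsilon)$ of one of the four points $(\pm1,0)$ and $(0,\pm1)$. By continuity along the path, that point is $(1,0)$.

Averaging over a fresh shortcut gives
$$\mathcal R(w)\le\epsilon+2|a-1|+2|u|=O(\epsilon).$$
Apply Theorem 3(b) with $m=\lceil\Gamma/\epsilon^2\rceil$.

(ii) With probability $1-e^{-\Omega(d)}$, the Gaussian matrix with columns $s_{e_0},\dots,s_{e_m}$ has least singular value $\Omega(\sqrt d)$. So there is $u$ with $u\cdot s_{e_i}=1$ for all $i$ and $|u|=O(\sqrt{m/d})$.

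For $w=U(0,u)$ we have $w\cdot x=y+u\cdot g$ in every training environment. Its penalty is zero and its loss is $O(\sqrt{m/d})$. Any minimizer has at most this loss. We may assume $m/d$ is small, since otherwise the claim is trivial. The class $y=0$ then forces $\sigma=O(\sqrt{m/d})$ for the minimizer. Its risk is at least
$$\tfrac12-2|a|-2|u|\ge\tfrac12-O(\epsilon^{-1}\sqrt{m/d}).\qquad∎$$

### B.2 Proof of Proposition 5

(i) Let $s=\lfloor(2\pi\epsilon)^{-2}\rfloor\ge1$, and let $x$ be uniform on $\{\pm1\}^d$. Use the $1$-Lipschitz loss $(1-\cos(2\pi\sqrt s\,z))/(2\pi\sqrt s)$. Then
$$\mathcal L(w)=\frac{1-\prod_i\cos(2\pi\sqrt s\,w_i)}{2\pi\sqrt s}.$$
This vanishes at the $\binom ds$ unit vectors with $s$ entries equal to $1/\sqrt s$. A path between two of them passes through a point with some $\sqrt s\,w_i=1/4$. There $\mathcal L=1/(2\pi\sqrt s)\ge\epsilon$. So these vectors lie in different cells.

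(ii) We use expander codes (Sipser and Spielman, 1996). There are constants $c,s>0$ and, for infinitely many $d$, a binary $(d/2)\times d$ parity-check matrix with the following properties. Its row and column weights are at most $s$. Every word of weight $n\le2cd$ violates at least $n$ checks.

With probability $1/2$, let $x$ be $\sqrt d$ times a random coordinate vector, with label $0$ and loss $\operatorname{dist}(z,\mathbb Z)$. Otherwise let $x$ be $\sqrt d$ times a random row, with label $1$ and loss $\operatorname{dist}(z,2\mathbb Z)$. Then $\mathbb Exx^\top\preceq(1+s^2)I$.

Write $u=\sqrt d\,w$. There are at least $2^{d/2}$ codewords $u\in\{0,1\}^d$, and each has zero loss. Distinct codewords differ in more than $2cd$ places. So a path from a codeword $u^0$ to another contains a point with
$$\sum_i\operatorname{dist}(u_i-u^0_i,2\mathbb Z)=cd.$$
Let $\mathcal L$ be the loss there, and suppose $\mathcal L\le c/4$. Rounding $u$ to integers moves it by at most $2d\mathcal L$ in $\ell_1$. The rounded word therefore differs from $u^0$ modulo $2$ in between $cd/2$ and $2cd$ places, and violates at least $cd/2$ checks. Summing the loss over the rows gives
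$$d\mathcal L\ge cd/2-2sd\mathcal L.$$
Hence in all cases $\mathcal L\ge c/(4s+2)$.

(iii) Let $B$ be a large constant, and draw $\mu\sim\mathcal N(0,B^2I/d)$ once. In environment $e$, let $y$ be uniform on $\{0,1\}$ and
$$x=(2y-1)(\mu+s_e)+g,$$
where the shortcut $s_e$ and the noise $g$ are standard Gaussian. Each environment is $1$-subgaussian after whitening. The head clips $(1+z)/2$ to $[0,1]$, and the loss is absolute error. With probability tending to one as $d\to\infty$, the vector $w=\mu/|\mu|^2$ has risk $O(1/B)$. With probability at least $0.99$ it also has $\mathbb E_{e_0}(w\cdot x)^2=O(1)$, so it is an admissible competitor.

Exact knowledge of $m$ environments reveals only the vectors $\mu+s_{e_i}$. The posterior of $\mu$ is a spherical Gaussian whose mean $\hat\mu$ satisfies $\mathbb E|\hat\mu|^2\le B^4m/d$. Given this information, a fresh input has class-conditional laws $\mathcal N(\pm\hat\mu,\sigma^2I)$ with $\sigma^2\ge2$. Their total variation distance is at most $|\hat\mu|$. Every learner therefore has expected risk at least $\frac12-B^2\sqrt{m/d}$. ∎
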